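# Honest confidence bands for spectral densities and population spectra of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the dimension be proportional to the sample size $n$. From a kernel estimate of the sample spectral density we construct a confidence set for the population spectral distribution. For i.i.d. entries with a finite fourth moment, its coverage tends to one uniformly over population covariance matrices of bounded norm. Suppose the population is well conditioned, has few outlying eigenvalues, and its spectrum converges at rate $o(1/\log n)$ to a law $H$ with a positive continuous density on finitely many intervals. Then, at interior points, the band for the population distribution function has width at most $(2\pi+o(1))H'(t)/(\sigma(t)\log n)$. The band for the spectral density, at any positive ratio of dimension to sample size, has width at most $n^{-\omega+o(1)}$ in the bulk. Here $\omega$ is a harmonic measure and $\sigma$ is its normal derivative. For normal data, no procedure based on the sample eigenvalues whose coverage tends to one uniformly can improve the constant or the exponent. The lower bounds come from a contiguity theorem for pairs of populations that may differ in every eigenvalue.

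## 1. Introduction

Let $\mathbf X_n=(X_{ij})$ be a $p\times n$ matrix of i.i.d. real variables with mean zero and variance one, and let $\mathbf T_n$ be a nonrandom nonnegative definite matrix. The columns of $\mathbf T_n^{1/2}\mathbf X_n$ form a sample with covariance $\mathbf T_n$. Its sample covariance and Gram matrices are
$$\mathbf A_n=\frac1n\mathbf T_n^{1/2}\mathbf X_n\mathbf X_n^T\mathbf T_n^{1/2},\qquad \mathbf B_n=\frac1n\mathbf X_n^T\mathbf T_n\mathbf X_n .$$
Write $F^{\mathbf A}$ for the empirical distribution of the eigenvalues of $\mathbf A$, and put $H_n=F^{\mathbf T_n}$ and $c_n=p/n$. We use the same letter for a measure $G$ and its distribution function, and set $s_G(w)=\int(t-w)^{-1}dG(t)$.

If $c_n\to c\in(0,\infty)$ and $H_n\to H$, then $F^{\mathbf A_n}$ has a nonrandom limit $F_{c,H}$ [17, 22]. It is described by the map
$$z_{c,H}(w)=w+c\int\frac{tw}{w-t}\,dH(t)=w-cw\{1+ws_H(w)\}.\tag{1.1}$$
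For $z\in\mathbb C^+$ the equation $z_{c,H}(w)=z$ has exactly one root $w(z)\in\mathbb C^+$, and $-1/w(z)$ is the Stieltjes transform of the limit of $F^{\mathbf B_n}$. By Silverstein and Choi [23], $F_{c,H}$ has a continuous density $f_{c,H}$ on $(0,\infty)$. Where this density is positive, the boundary value $w(x)$ is a root of $z_{c,H}(w)=x$ in $\mathbb C^+$, and
$$f_{c,H}(x)=(\pi c)^{-1}\Im\{-1/w(x)\}.\tag{1.2}$$

Jing, Pan, Shao and Zhou [12] introduced kernel estimators of $f_{c,H}$ as a route to statistical inference, and proved their consistency. They also observed that (1.1) turns a kernel estimate into an estimate of $s_H$, and conjectured that $H$ can be recovered in this way. Pan, Shao and Zhou [19] obtained central limit theorems for the kernel estimator, and Ledoit and Wolf [15] used it for covariance shrinkage.

Consistent estimators of $H$ were given by El Karoui [11] and by Ledoit and Wolf [14]. The rate $1/n$ is available when $H$ has a known finite number of atoms [3]. For general $H$, Kong and Valiant [13] proved Wasserstein error bounds that decrease logarithmically in the present regime. The closest work is that of Deitmar [8], who estimates $s_{H_n}$ at rate $n^{-1+\varepsilon}$ on a part of the range of $w(\cdot)$. He points out that (1.1) gives no direct access to $s_H$ outside that range. He also gives numerical evidence, based on Gauss quadrature, that the rate $1/\log n$ cannot be beaten for the distribution function. Extrapolating a spectral density to another matrix size, as in [1, 2], raises a related problem of analytic continuation.

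This paper determines how far that continuation can be carried from data, and attaches confidence statements to it. One confidence set gives bands for $H_n$, for $s_{H_n}$ and for all the densities $f_{y,H_n}$. It remains valid without any smoothness assumption, and the widths of the bands adapt to the unknown population. For normal data and regular populations we identify the best possible widths: the exponent for the densities and the Stieltjes transform, and the constant for $H_n$.

## 2. Methodology and main results

Throughout, $EX_{11}^4<\infty$ and $c_n\to c\in(0,\infty)$. Let $m_n$ and $\underline m_n$ be the Stieltjes transforms of $F^{\mathbf A_n}$ and $F^{\mathbf B_n}$. The estimator of [12] with the Cauchy kernel and bandwidth $h$ has Stieltjes transform $m_n(z+ih)$. It therefore determines $m_n$ and $\underline m_n$ on $\Im z\ge h$.

Take $h=1/\log n$, and let $\gamma_n$ be the boundary of the rectangle $|\Re z|\le 1/h$, $h\le\Im z\le1/h$. For a probability measure $G$ on $[0,\infty)$ put
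$$\mathcal D_n(G)=\int_{\gamma_n}\Bigl|m_n(z)+\int\frac{dG(t)}{z\{1+t\underline m_n(z)\}}\Bigr|\,|dz| .$$
Our confidence set is
$$\mathcal H_n=\{G:\mathcal D_n(G)\le\varepsilon_n\},\qquad \varepsilon_n=n^{-1}e^{\sqrt{\log n}}.\tag{2.1}$$
This is the inversion suggested in [12], restricted to probability measures as in [11]. For a real functional $\theta_n$, let $I_n$ be the smallest closed interval containing $\{\theta_n(G):G\in\mathcal H_n\}$, and let $|I_n|$ be its length.

**Theorem 1.** *For every $b<\infty$, $\ \sup_{\|\mathbf T_n\|\le b}P(H_n\notin\mathcal H_n)\to0$. Thus the intervals $I_n$ cover their targets simultaneously for all functionals.*

To describe the lengths we use two conditions on the true population. The procedure does not involve either of them.

**(A)** The eigenvalues of $\mathbf T_n$ lie in a fixed compact subset of $(0,\infty)$, and $H_n\to H$. For each $\delta>0$, at most $n^{o(1)}$ eigenvalues are farther than $\delta$ from $S=\operatorname{supp}H$.

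**(B)** $S$ is a finite union of disjoint compact intervals, $H$ has a density $H'$ that is positive and continuous in the interior $S^\circ$, and $\sup_t|H_n(t)-H(t)|=o(1/\log n)$.

Define
$$\phi(w)=c\int\frac{t^2\,dH(t)}{|w-t|^2},\qquad D=\{w\in\mathbb C:\phi(w)>1\},\qquad\Omega=\{w\notin\mathbb R:\phi(w)<1\}.$$
Since $\Im z_{c,H}(w)=\{1-\phi(w)\}\Im w$, the range of $w(\cdot)$ is $\Omega\cap\mathbb C^+$. The bounded open set $D$ is the region that (1.1) does not reach. Let
$$\omega(w)=P(\text{planar Brownian motion from }w\text{ reaches }\mathbb C\setminus D\text{ strictly before }S).\tag{2.2}$$
This function is $0$ on $S$, is $1$ outside $D\cup S$, and is positive and harmonic in $D\setminus S$. Under (B), $S^\circ\subset D$. The reflection principle and Hopf's lemma then show that
$$\sigma(t)=\lim_{v\downarrow0}\omega(t+iv)/v$$
is positive and continuous on $S^\circ$.

Call an interval $J_n$, computed from the data, *honest* for $\theta_n$ if, for normal entries and each $b$, $P(\theta_n(H_n)\in J_n)\to1$ uniformly over $\|\mathbf T_n\|\le b$. Let $\bar P$ denote probability when the entries are normal and the eigenvectors of $\mathbf T_n$ are drawn from Haar measure. For intervals that depend only on the sample eigenvalues, $\bar P$ is the ordinary probability under normality.

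We first consider the targets
$$\theta_n(G)=f_{y_n,G}(x),\qquad \theta_n(G)=\Re s_G(w_0),\qquad\theta_n(G)=\Im s_G(w_0).\tag{2.3}$$
In the first case $y_n\to y\in(0,\infty)$, $x>0$, $f_{y,H}(x)>0$, and $w_0$ is the point $w(x)$ belonging to $(y,H)$. In the other two cases $w_0\in\mathbb C^+$ is arbitrary.

**Theorem 2.** *Let $\theta_n$ be as in (2.3), and let $\varepsilon>0$.*

*(i) Under (A), $P(|I_n|\le n^{-\omega(w_0)+\varepsilon})\to1$.*

*(ii) Under (A) and (B), every honest interval satisfies $\bar P(|J_n|\ge n^{-\omega(w_0)-\varepsilon})\to1$.*

For the population distribution function we obtain the constant as well.

**Theorem 3.** *Assume (A) and (B). Let $t\in S^\circ$, $\theta_n(G)=G(t)$ and*
$$\ell_n(t)=\frac{2\pi H'(t)}{\sigma(t)\log n}.$$
*For every $\varepsilon>0$ and every honest interval $J_n$,*
$$P\{|I_n|\le(1+\varepsilon)\ell_n(t)\}\to1,\qquad \bar P\{|J_n|\ge(1-\varepsilon)\ell_n(t)\}\to1 .$$

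Without (B) we have no formula for the best length. The intervals for the targets (2.3) nevertheless attain it up to a factor $n^{o(1)}$.

**Theorem 4.** *Assume (A) and $S\subset D$. For $\theta_n$ as in (2.3), every honest interval $J_n$ and every $\varepsilon>0$,*
$$\bar P(|I_n|\le n^\varepsilon|J_n|)\to1 .$$

The inclusion $S\subset D$ holds, for example, if $H$ has finitely many support points, or has a density bounded below on finitely many intervals.

**Remark 1.** In ordinary density estimation, honest intervals cannot adapt to unknown smoothness [16]. Adaptation is possible here because $H_n$ is a positive measure. The comparison with the best honest interval at each individual parameter follows the work of Cai, Low and Xia [6] on shape constraints.

The lower bounds require us to show that certain populations cannot be told apart by any consistent test based on the sample eigenvalues. The next result does this without regularity assumptions on $H$.

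**Theorem 5.** *Let the entries be normal. Let $\mathbf T_n$ and $\widetilde{\mathbf T}_n$ have eigenvalues in $[1/n,b]$, with $H_n\to H$. Suppose that for some compact $K\subset D$:*

*(a) the two matrices have the same eigenvalues outside $K$, and the same number of eigenvalues in each component of $D$;*

*(b) $\operatorname{tr}(\mathbf T_n-w)^{-1}-\operatorname{tr}(\widetilde{\mathbf T}_n-w)^{-1}$ is bounded, uniformly in $n$, on compact subsets of $\mathbb C\setminus K$.*

*Then the two laws of $\mathbf B_n$ are mutually contiguous. So are the two laws $\bar P$ of the data.*

**Remark 2.** Honesty here means coverage tending to one. Each lower bound uses only finitely many contiguous alternatives. Hence, given $\varepsilon$, it also holds with limiting probability at least $1-\varepsilon$ for intervals of any fixed level sufficiently close to one. We do not treat arbitrary fixed levels, spectral edges, or the factors $n^{o(1)}$ in Theorems 2 and 4. The threshold in (2.1) is an asymptotic choice and has not been calibrated for small samples.

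## 3. Applications

Consider first the spectral density. For the first target in (2.3) we have $\phi(w_0)=c/y$. If $y\ge c$, then $\omega(w_0)=1$. In particular, the density $f_{c_n,H_n}$ has an honest band of bulk width $n^{-1+o(1)}$ under (A) alone. Taking $y_n=p/N$ with $N/n\to c/y>1$ gives a forecast of the spectrum that a larger sample of size $N$ would display. Now $w_0\in D$, and Theorem 2 gives the loss of accuracy caused by extrapolating.

Next suppose that (A) holds and $H$ has finitely many support points. Brownian motion does not hit points, so $\omega=1$ off $S$. All the intervals in Theorem 2 then have length at most $n^{-1+o(1)}$. This is nearly the parametric rate of [3]. It is obtained without knowing the number of atoms, and the intervals remain valid if the discrete model is false.

Finally, move a bounded number of eigenvalues of $\mathbf T_n$ within a fixed compact interval of $D\cap(0,\infty)$. By Theorem 5, no test based on the sample eigenvalues of normal data detects this change consistently. For $H=\delta_1$ the set $D$ is the disc $|w-1|<\sqrt c$, and we recover the contiguity of weak spikes found by Onatski, Moreira and Hallin [18]. For general $H$, Dobriban [9] studied this problem within the class of linear spectral statistics. Theorem 5 covers all tests based on the eigenvalues, and it allows all $p$ population eigenvalues to move.

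## 4. An explicit example

Let $0<\alpha<\beta$ and
$$H'(t)=\frac{\kappa\sqrt{(\beta-t)(t-\alpha)}}{2\pi t^2},\qquad\alpha\le t\le\beta,$$
where $\kappa$ is the normalizing constant. This is the limiting spectrum of a scaled inverse Wishart matrix. Write
$$w=\frac{\alpha+\beta}2+\frac{\beta-\alpha}4(\zeta+\zeta^{-1}),\qquad|\zeta|>1 .$$
The measure $t^2dH$ is a multiple of a semicircle law, and its Stieltjes transform gives $\phi(w)=c\kappa/(|\zeta|^2-1)$. So $D$ is bounded by an ellipse with foci $\alpha$ and $\beta$, and $\omega=\log|\zeta|^2/\log(1+c\kappa)$ in $D\setminus S$.

For $y\le c$, the exponent in Theorem 2 is therefore
$$\frac{\log(1+y\kappa)}{\log(1+c\kappa)}$$
at every bulk point $x$. The width in Theorem 3 is
$$\ell_n(t)=\frac{\kappa\log(1+c\kappa)\,(\beta-t)(t-\alpha)}{2t^2\log n}.$$

## 5. Proofs of Theorems 1–4

The letter $M$ denotes constants independent of $n$, not always the same. We use standard potential theory [21], in particular the two-constants theorem, whose role in analytic continuation is reviewed in [25]. Theorem 5 is proved separately in Section 6.

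### 5.1. Proof of Theorem 1

Let $z\in\gamma_n$. In this subsection, $\lesssim$ and $\tilde O$ hide fixed powers of $\log n$ and constants depending on $b$, $c$ and $EX_{11}^4$. Write $\mathbf A_n=\sum_j\mathbf r_j\mathbf r_j^T$, where $\mathbf r_j$ is the $j$th column of $n^{-1/2}\mathbf T_n^{1/2}\mathbf X_n$. Put
$$\mathbf R=(\mathbf A_n-z)^{-1},\qquad\mathbf R_j=(\mathbf A_n-\mathbf r_j\mathbf r_j^T-z)^{-1},\qquad\beta_j=(1+\mathbf r_j^T\mathbf R_j\mathbf r_j)^{-1}.$$
The numbers $\mathbf r_j^T\mathbf R_j\mathbf r_j$ and $\underline m_n$ lie in the half-plane $\{q:\Im(zq)\ge0\}$. There $|1+tq|\ge\Im z/|z|$ for all $t\ge0$.

Let $\mathbf M$ be nonrandom with $\|\mathbf M\|\lesssim1$. The fourth moment gives $\operatorname{Var}(\mathbf r_j^T\mathbf M\mathbf r_j)\lesssim1/n$. Hence
$$\operatorname{tr}\mathbf M(\mathbf R-\mathbf R_j)=-\beta_j\mathbf r_j^T\mathbf R_j\mathbf M\mathbf R_j\mathbf r_j$$
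is $\tilde O(1)$, and its variance given the other columns is $\tilde O(1/n)$. The Efron–Stein inequality yields
$$\operatorname{Var}(\operatorname{tr}\mathbf M\mathbf R)\lesssim1,\tag{5.1}$$
and likewise for $\mathbf R_1$. Thus $\beta_1$ and $\mathbf r_1^T\mathbf R_1\mathbf M\mathbf r_1$ both have variance $\tilde O(1/n)$.

Taking the trace of $\mathbf A_n\mathbf R=\mathbf I+z\mathbf R$ shows that $E\beta_1=-zE\underline m_n$. Multiplying by $\mathbf M$ before taking the trace gives
$$\operatorname{tr}\mathbf M+zE\operatorname{tr}\mathbf R\mathbf M=nE(\beta_1\mathbf r_1^T\mathbf R_1\mathbf M\mathbf r_1)=-z(E\underline m_n)E\operatorname{tr}\mathbf R\mathbf M\mathbf T_n+\tilde O(1).$$
Choose $\mathbf M=(z+z(E\underline m_n)\mathbf T_n)^{-1}$. Then $E\operatorname{tr}\mathbf R+\operatorname{tr}\mathbf M=\tilde O(1)$. Divide by $p$ and remove the expectations using (5.1). This gives $E\mathcal D_n(H_n)\lesssim1/n$, and Markov's inequality finishes the proof. ∎

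### 5.2. The members of the confidence set

From now on assume (A). For probability measures $G_n$ on $[0,\infty)$, put $\Delta_n=s_{G_n}-s_{H_n}$. Call $(G_n)$ *compatible* if $\sup_F|\Delta_n|\le n^{-1+o(1)}$ for each compact $F\subset\Omega$. A compatible sequence converges weakly to $H$.

**Lemma 1.** *There are nonrandom sets $\mathcal N_n$ such that $P(\mathcal H_n\subset\mathcal N_n)\to1$ and every sequence $G_n\in\mathcal N_n$ is compatible.*

*Proof.* Choose $\delta_n\to0$ so slowly that, with probability tending to one, $F^{\mathbf B_n}$ is within Lévy distance $\delta_n$ of its limit. Let $\mathcal N_n$ be the union of the sets $\mathcal H_n$ over all samples for which this holds and $H_n\in\mathcal H_n$.

Given $G_n\in\mathcal N_n$, choose corresponding samples. Then $\hat w_n=-1/\underline m_n$ converges to $w(\cdot)$ locally uniformly. The function $z^{-1}\hat w_n(z)\Delta_n(\hat w_n(z))$ is holomorphic in $\mathbb C^+$, and the integral of its modulus over $\gamma_n$ is at most $2\varepsilon_n$. By Cauchy's formula it is $O(\varepsilon_n)$ on compact sets. By Hurwitz's theorem, each compact subset of $\Omega\cap\mathbb C^+$ lies, for large $n$, in the image under $\hat w_n$ of a fixed compact set. The lower half-plane follows by conjugation. ∎

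The next lemma uses the positivity of $G_n$. Its bounds depend on $S$, although $G_n$ need not be supported near $S$.

**Lemma 2.** *The function $\omega$ is lower semicontinuous. If $(G_n)$ is compatible and $0<\beta<1$, then*

*(i) $\sup_F|\Delta_n|=O(n^{-\beta})$ for every compact $F\subset\{\omega>\beta\}\setminus\mathbb R$;*

*(ii) $G_n(F)=O(n^{-\beta})$ for every closed $F\subset\{\omega>\beta\}\cap\mathbb R$.*

*Proof.* Let $C\subset\Omega$ and $S'$ be disjoint finite unions of closed discs, both symmetric about the real axis, with $S$ in the interior of $S'$. Let $u(w)$ be the probability of reaching $C$ before $S'$. It is continuous on the Riemann sphere.

Every point outside $D$ is the endpoint of a vertical ray lying in $\Omega$. Brownian motion therefore enters $\Omega$ as soon as it leaves $D$. Consequently $u\uparrow\omega$ as $C\uparrow\Omega$ and $S'\downarrow S$, where $\omega(\infty)=1$. This proves lower semicontinuity. By compactness we may fix $C$ and $S'$ with $\inf_Fu>\beta$.

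The Riesz representation gives
$$u(w)=u(\infty)+\int\log|w-\zeta|\,d(\mu_0-\mu_1)(\zeta).$$
Here $\mu_0$ and $\mu_1$ are symmetric positive measures of equal mass $m$ on $\partial S'$ and $\partial C$. Discretize each of them by the same number $(m/2+o(1))\log n$ of points, taken in conjugate pairs. Use these points as zeros and poles, respectively. We obtain real rational functions $r_n$, with poles in $C$, such that
$$|r_n|^2=n^{u+o(1)}\tag{5.2}$$
locally uniformly on the sphere minus $\partial S'\cup\partial C$.

By (A) we may move mass $n^{-1+o(1)}$ of $H_n$ so that it is supported in a fixed compact subset of the interior of $S'$. This affects neither the hypothesis nor the conclusions. Then $\int r_n^2\,dH_n=n^{o(1)}$.

Take a finite union of closed discs $C_1\subset\Omega$ with $C$ in its interior. Every rational function $\varphi$ that is bounded at infinity and has its poles in $C$ satisfies
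$$\int\varphi\,d(G_n-H_n)=\frac1{2\pi i}\oint_{\partial C_1}\varphi\Delta_n\,dw .\tag{5.3}$$
On $\partial C_1$ we have $|r_n^2\Delta_n|\le n^{o(1)}$. Hence $\int r_n^2\,dG_n\le n^{o(1)}$, and (ii) follows from (5.2).

For (i), points of $F$ in a small neighborhood of $C_1$ are covered by compatibility. For any other $\zeta\in F$, apply (5.3) to $\varphi(t)=\{r_n(t)^2-r_n(\zeta)^2\}/(t-\zeta)$. This gives
$$r_n(\zeta)^2\Delta_n(\zeta)=\int\frac{r_n(t)^2}{t-\zeta}\,d(G_n-H_n)-\frac1{2\pi i}\oint_{\partial C_1}\frac{r_n(w)^2\Delta_n(w)}{w-\zeta}\,dw .$$
The right side is at most $n^{o(1)}$ in modulus, uniformly in $\zeta$. Now use (5.2). ∎

### 5.3. Upper bounds

*Proof of Theorem 2(i).* Consider the density target. Since $y\int t^2|w_0-t|^{-2}dH=1$, we have
$$\Re z'_{y,H}(w_0)=2y(\Im w_0)^2\int\frac{t^2\,dH}{|w_0-t|^4}>0 .$$
So $w_0$ is a simple root of $z_{y,H}(w)=x$. Fix a small closed disc $B\subset\mathbb C^+$ centered at $w_0$, and put $\|G-G'\|_B=\max_B|s_G-s_{G'}|$.

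Let $G_n$ and $G_n'$ converge weakly to $H$. For complex $\lambda$ with $|\lambda|\,\|G_n'-G_n\|_B\le1/M$, Rouché's theorem shows that
$$z_{y_n,\,G_n+\lambda(G_n'-G_n)}(w)=x$$
has one root in $B$. This root is simple and holomorphic in $\lambda$. For $\lambda\in[0,1]$ it is the root in (1.2), because it persists when $x$ is replaced by $x+iv$ with small $v>0$. Cauchy's inequalities now give, for $0\le\lambda\le1$,
$$\theta_n(G_n+\lambda(G_n'-G_n))-\theta_n(G_n)=\sum_{j\ge1}a_j\lambda^j,\qquad|a_j|\le(M\|G_n'-G_n\|_B)^j.\tag{5.4}$$
When $G_n=H_n$, implicit differentiation gives
$$a_1=\int\chi_n\,d(G_n'-H_n),\qquad\chi_n(t)=\Im\frac{\kappa_n}{t-w_n}.\tag{5.5}$$
Here $w_n\to w_0$ is the root for $H_n$, and $\kappa_n=\{\pi z'_{y_n,H_n}(w_n)\}^{-1}$ has a nonzero limit. For the other two targets, (5.4) and (5.5) hold with $w_n=w_0$ and $\kappa_n=i$ or $1$.

Take $\varepsilon<\omega(w_0)$, and take $B$ so small that $\omega>\omega(w_0)-\varepsilon/2$ on $B$. The assertion follows from (5.4) and Lemmas 1 and 2. ∎

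For Theorem 3 we need the solution of Beurling's extremal problem [26]. If $\Phi$ is entire, $|\Phi(\zeta)|\le Me^{\tau|\Im\zeta|}$, and $\Phi\ge1_{(-\infty,0]}$ on $\mathbb R$, then
$$\int_{\mathbb R}(\Phi-1_{(-\infty,0]})\,dx\ge\pi/\tau.\tag{5.6}$$
Equality is attained by $\Phi(\zeta)=\mathsf b(\tau\zeta)$, for a fixed function $\mathsf b$. Its derivative is integrable on $\mathbb R$, and $\mathsf b(x)-1_{(-\infty,0]}(x)=O((1+x^2)^{-1})$.

*Proof of the upper bound in Theorem 3.* By Lemma 1 it suffices to show, for compatible $(G_n)$, that
$$|G_n(t)-H_n(t)|\le(1+o(1))\,\ell_n(t)/2.\tag{5.7}$$
By Lemma 2(ii), after moving mass $n^{-1+o(1)}$ we may suppose that all $G_n$ and $H_n$ are supported in one compact interval. Then $w^2\Delta_n(w)$ is uniformly bounded outside any neighborhood of that interval. The two-constants theorem gives, for each $v>0$ and some $\delta=\delta(v)>0$,
$$|\Delta_n(w)|\le Mn^{-\delta}(1+|w|)^{-2},\qquad|\Im w|=v.\tag{5.8}$$

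Fix $0<\sigma_0<\sigma_1<\sigma(t)$. Choose $r>0$ with $\omega(t+x+iv)>\sigma_1v$ for $|x|\le r$ and $0<v\le r$. Put
$$\tau=\sigma_0\log n,\qquad\Phi(w)=\mathsf b(\tau(w-t)),\qquad W(w)=n^{-(w-t)^4},$$
and let $e=\Phi-1_{(-\infty,t]}\ge0$ on $\mathbb R$. Let $\varphi$ be the entire function with $\varphi'=\Phi'W$ and $\varphi(+\infty)=0$. For real $s$, integration by parts gives
$$\varphi(s)=1_{(-\infty,t]}(s)+e(s)W(s)+\int_s^\infty eW'.\tag{5.9}$$
The last term is bounded by $M\tau^{-2}\log n\int|x|n^{-x^4}dx=O((\log n)^{-3/2})$.

We have $\Re(x+iv)^4\ge x^4/2-17v^4$. Integrating $\varphi'$ vertically from the real axis therefore gives
$$|\varphi(t+x\pm iv)|\le M+M(\log n)\,n^{\sigma_0v+17v^4-x^4/2}.$$
Choose $v\le r$ so small that $\sigma_0v+17v^4<\min(\sigma_1v,r^4/2)$. By Cauchy's formula, $|\int\varphi\,d(G_n-H_n)|$ is at most the integral of $|\varphi\Delta_n|$ over the lines $\Im w=\pm v$. For $|x|\le r$, Lemma 2 gives $\Delta_n=O(n^{-\sigma_1v})$. For $|x|>r$ we use (5.8). So the integral is bounded by a negative power of $n$.

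Since $G_n$ is positive, (5.9) now yields
$$G_n(t)-H_n(t)\le\int eW\,dH_n+o(1/\log n).$$
The total variation of $eW$ is bounded uniformly in $n$, so by (B) we may replace $H_n$ by $H$. The integral is then $(1+o(1))\pi H'(t)/\tau$. Reflection about $t$ gives the same bound for $H_n(t)-G_n(t)$. Letting $\sigma_0\uparrow\sigma(t)$ proves (5.7). ∎

### 5.4. Alternatives that cannot be excluded

If $w\in D$, then the segment $[w,\bar w]$ lies in $D$. So the components of $D$ are symmetric and simply connected. Call $K$ *admissible* if it has finitely many pieces, lying in distinct components of $D$, and each piece is the image of a disc $|\zeta|\le r<1$ under a Riemann map onto that component which is real on $(-1,1)$. Every compact subset of $D$ lies in the interior of an admissible set. The complement of an admissible set is connected, and each piece meets $\mathbb R$ in an interval.

Call a sequence $(G_n)$ of probability measures on $[0,\infty)$ *hidden* if, for some admissible $K$:

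- the signed measure $G_n-H_n$ is carried by $K$ and gives mass zero to each piece;
- $n\Delta_n$ is uniformly bounded on compact subsets of $\mathbb C\setminus K$.

Hidden sequences are compatible.

**Lemma 3.** *If $(G_n)$ is hidden, there are population spectral distributions $\widetilde H_n$ with*
$$\sup_{t\ge1/n}|\widetilde H_n(t)-G_n(t)|\le1/p,\qquad\int|\widetilde H_n-G_n|\,dt\le M/n,$$
*such that $\bar P(\theta_n(\widetilde H_n)\in J_n)\to1$ for every honest $J_n$. Here $M$ depends only on $c$ and $H$.*

*Proof.* Put $p\widetilde H_n(t)=\lfloor pG_n(t)\rfloor$ for $t\ge1/n$, and $\widetilde H_n(t)=0$ otherwise. Outside $K$, the distribution functions $\widetilde H_n$, $G_n$ and $H_n$ coincide. The two inequalities follow, and so do the hypotheses of Theorem 5. The interval $J_n$ covers $\theta_n(\widetilde H_n)$ with probability tending to one under the new population. By contiguity, the same is true under the old one. ∎

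For the targets (2.3), rounding changes $\theta_n$ by $O(1/n)$, by (5.4). Since $J_n$ also covers $\theta_n(H_n)$, every hidden sequence satisfies
$$\bar P\{|J_n|\ge|\theta_n(G_n)-\theta_n(H_n)|-M/n\}\to1,\tag{5.10}$$
with $M$ independent of the sequence. It follows that, if $H(D)>0$, then
$$\bar P(|J_n|\ge1/n)\to1.\tag{5.11}$$
To see this, take a compact interval in $D\cap(0,\infty)$ whose interior has positive $H$-measure. The oscillation of $\chi_n$ on this interval is bounded below. Move the fraction $A/n$ of the mass of $H_n$ on it to the point where $\chi_n$ is farthest from its $H_n$-average there. The resulting sequence is hidden, and $\theta_n$ changes by at least $A/(Mn)$. Now take $A$ large.

Longer intervals are forced by a duality argument of the kind used in optimal recovery [10]. In the next two lemmas assume (B). Let $E\subset S^\circ$ be a finite union of compact intervals, contained in the interior $K^\circ$ of an admissible set.

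**Lemma 4.** *Let $\chi$ be upper semicontinuous on $E$, with $|\chi|\le M$; it may depend on $n$. There are a hidden sequence $(G_n)$ and functions $\varphi_n$, holomorphic in $K^\circ$, such that, with $V_n=\int_E\chi\,d(G_n-H_n)+1/n\ge1/n$,*
$$\varphi_n\ge\chi\ \text{ on }E,\qquad\int_E(\varphi_n-\chi)\,dH_n\le V_n,\qquad\sup_F|\varphi_n|\le M_F\,nV_n$$
*for each compact $F\subset K^\circ$. The measures $G_n$ and $H_n$ agree outside $E$.*

*Proof.* Let $\mu_n$ be the restriction of $H_n$ to $E$. Consider the weakly compact convex set of positive measures $\mu$ on $E$ that give each piece of $K$ the same mass as $\mu_n$. Maximize $\int\chi\,d(\mu-\mu_n)$ over this set, subject to $|s_\mu-s_{\mu_n}|\le1/n$ on $\partial K$. For a maximizer, put $G_n=H_n+\mu-\mu_n$. This sequence is hidden, by the maximum principle.

For a complex measure $\nu$ on $\partial K$, let $\varphi_\nu(t)=\Re\int(t-\zeta)^{-1}d\nu(\zeta)$ for real $t$. It extends holomorphically to $K^\circ$. By the minimax theorem [24], the constrained maximum equals
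$$\inf_\nu\Bigl[\max_\mu\int(\chi-\varphi_\nu)\,d(\mu-\mu_n)+\|\nu\|/n\Bigr],$$
where the constraint on $\partial K$ has been dropped.

On each piece of $K$ that meets $E$, add to $\varphi_\nu$ the maximum of $\chi-\varphi_\nu$ over that part of $E$. Call the result $\varphi$. Then $\varphi\ge\chi$ on $E$, and the bracket equals $\int(\varphi-\chi)\,d\mu_n+\|\nu\|/n$. Choose $\nu$ within $1/n$ of the infimum. Then $\|\nu\|\le nV_n$, and all three assertions follow. ∎

**Lemma 5.** *Let $F_n$ be holomorphic and bounded by $Mn$ in a fixed complex neighborhood of $E$. For compact $E'\subset E^\circ$,*
$$\max_{E'}|F_n|\le M+M\log n\int_E(|F_n|-1)_+\,dH_n .$$

*Proof.* Choose $r>0$ so that, for all $t_1\in E'$, the disc $|w-t_1|\le2r$ lies in the neighborhood and its real diameter lies in $E$. Put $g(w)=F_n(w)n^{-2(w-t_1)^2/r^2}$. Let $A$ be the maximum of $|g|$ on the diameter, so that $|F_n(t_1)|\le A$.

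We may suppose $A\ge1$. For large $n$ the maximum is then attained at a point $t_*$ with $|t_*-t_1|<r$, and $|g|\le n^{10}A$ on the disc. The two-constants theorem in the two half-discs gives $|g(w)|\le An^{M|\Im w|}$ for $|w-t_*|\le r/2$. By Cauchy's inequality, $|g'|\le MA\log n$ at real points near $t_*$.

Hence $|F_n|\ge|g|\ge A/2$ on an interval of length $1/(M\log n)$. By (B), its $H_n$-measure is at least a constant multiple of $1/\log n$. This gives the bound on $A$. ∎

### 5.5. Lower bounds

Take a finite union of compact intervals $E'\subset S^\circ$, lying in the interior of an admissible set $K'$. Let $u(w)$ be the probability of reaching $\partial K'$ before $E'$. Let $K'\uparrow D$ and $E'\uparrow S^\circ$. Then $u\downarrow\omega$ in $D\setminus S$, because the finite set $S\setminus S^\circ$ is polar. By reflection, the normal derivative $\sigma_*$ of $u$ at a fixed $t\in S^\circ$ tends to $\sigma(t)$.

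Having fixed $E'$ and $K'$, choose $E$ and $K$ as in Section 5.4, with $E'\subset E^\circ$ and $K'\subset K^\circ$. For $F$ holomorphic in $K^\circ$, the two-constants theorem says that
$$|F|\le A\text{ on }E'\ \text{ and }\ |F|\le An\text{ on }K'\quad\Longrightarrow\quad|F|\le An^u\text{ on }K'.\tag{5.12}$$

*Proof of Theorem 2(ii).* Write $\omega_0=\omega(w_0)>0$. If $\omega_0=1$, use (5.11). Otherwise we may take $\varepsilon<\min(\omega_0/3,1-\omega_0)$. Choose $E'$ and $K'$ so that $w_0$ is interior to $K'$ and $u(w_0)<\omega_0+\varepsilon/2$.

Apply Lemma 4 to $\chi_n$ from (5.5), regarded as a rational function with poles $w_n$ and $\bar w_n$. The function
$$F_n(w)=\{\varphi_n(w)-\chi_n(w)\}(w-w_n)(w-\bar w_n)$$
is holomorphic in $K^\circ$. It is $O(nV_n)$ on compact sets, and $\int_E|F_n|\,dH_n\le MV_n$. Lemma 5, applied to $F_n/V_n$, gives $|F_n|\le MV_n\log n$ on $E'$. By (5.12),
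$$|\kappa_n|\Im w_n=|F_n(w_n)|\le MV_n\,n^{u(w_n)}\log n .$$
Thus $V_n\ge n^{-\omega_0-\varepsilon/2}$ for large $n$.

For a small disc $B$, Lemma 2 gives $\|G_n-H_n\|_B=O(n^{-2\omega_0/3})$. So (5.4) and (5.5) give
$$\theta_n(G_n)-\theta_n(H_n)=V_n+O(n^{-1}+n^{-4\omega_0/3}).$$
The result follows from (5.10). ∎

*Proof of the lower bound in Theorem 3.* Let $t$ be interior to $E'$, and apply Lemma 4 to $\chi=1_{(-\infty,t]}$. We claim that
$$\liminf_n V_n\log n\ge\pi H'(t)/\sigma_*.\tag{5.13}$$

Consider a subsequence on which $V_n\log n\to V<\infty$. On $E$ we have $(|\varphi_n|-1)_+\le\varphi_n-\chi$. Lemma 5 therefore shows that $\varphi_n$ is bounded on $E'$, and (5.12) gives $|\varphi_n|\le Mn^u$ on $K'$. By Montel's theorem, along a further subsequence $\varphi_n(t+\zeta/\log n)$ converges locally uniformly to an entire function $\Phi$. It satisfies
$$|\Phi(\zeta)|\le Me^{\sigma_*|\Im\zeta|},\qquad\Phi\ge1_{(-\infty,0]}\ \text{ on }\mathbb R .$$
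By (B), $\{H_n(t+x/\log n)-H_n(t)\}\log n\to H'(t)x$ for each real $x$. Since $\varphi_n-\chi\ge0$ on $E$, passing to the limit on bounded $x$-intervals gives
$$V\ge H'(t)\int(\Phi-1_{(-\infty,0]})\,dx .$$
Now (5.6) proves (5.13).

We have found a hidden sequence with
$$G_n(t)-H_n(t)\ge(1-o(1))\frac{\pi H'(t)}{\sigma_*\log n}.$$
The same argument with $\chi=1_{[t+1/n,\infty)}$ gives a second hidden sequence for which $H_n(t)-G_n(t)$ obeys this bound. Here we use $H_n(t+1/n)-H_n(t)=o(1/\log n)$. By Lemma 3, with $\bar P$-probability tending to one, $J_n$ contains points within $1/p$ of both values $G_n(t)$. Since $\sigma_*$ can be taken arbitrarily close to $\sigma(t)$, the proof is complete. ∎

### 5.6. Proof of Theorem 4

Let $d_n=\sup_{G\in\mathcal N_n}|\theta_n(G)-\theta_n(H_n)|$. Then $|I_n|\le2d_n$ with probability tending to one, and $d_n\to0$ by Section 5.3. Choose $G_n\in\mathcal N_n$ attaining at least $d_n/2$. We shall shrink $G_n$ toward $H_n$ until it is hidden.

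Fix $0<\delta<1/4$. The set $\{\omega\le1-\delta\}$ is closed and contains $S$. It lies in $D$, because $S\subset D$. Enclose it in the interior of an admissible set $K$. By (A) and Lemma 2(ii), both $H_n$ and $G_n$ have mass $O(n^{-1+\delta})$ outside $K$.

Let $\mu_n$ be the restriction of $G_n-H_n$ to $K$. Its Stieltjes transform is holomorphic and locally uniformly bounded outside $K$. By Lemma 2(i) it is $O(n^{-1+\delta})$ on compact subsets of $\mathbb C\setminus(K\cup\mathbb R)$. Apply the sub-mean-value inequality to $\log|s_{\mu_n}|$ on small discs, using only boundedness in a thin strip about $\mathbb R$. This gives $s_{\mu_n}=O(n^{-1+2\delta})$ on compact subsets of $\mathbb C\setminus K$. Integration around each piece of $K$ shows that its $\mu_n$-mass has the same order.

We can therefore change $G_n$ by $O(n^{-1+2\delta})$ in total variation to get a probability measure $G_n^*$ on $[0,\infty)$ that agrees with $H_n$ outside $K$ and has the same mass on each piece. For any $\lambda_n\in[0,n^{-2\delta}]$, the sequence $H_n+\lambda_n(G_n^*-H_n)$ is hidden. Put
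$$g_n(\lambda)=\theta_n(H_n+\lambda(G_n^*-H_n))-\theta_n(H_n).$$
By (5.10) and (5.11), with $\bar P$-probability tending to one,
$$\max_{0\le\lambda\le n^{-2\delta}}|g_n(\lambda)|+n^{-1}\le M|J_n| .$$

By Lemma 2, $\|G_n^*-H_n\|_B=O(n^{-\beta})$ for some $\beta>0$ independent of $\delta$. By (5.4), on $[0,1]$ the function $g_n$ is within $O(n^{-2})$ of a polynomial of degree $k=\lceil2/\beta\rceil$. The modulus at $1$ of such a polynomial is at most $Mn^{2k\delta}$ times its maximum modulus on $[0,n^{-2\delta}]$. Hence
$$d_n/2\le|g_n(1)|+Mn^{-1+2\delta}\le Mn^{2k\delta}|J_n| .$$
Choose $\delta<\varepsilon/(2k)$. ∎

## 6. Proof of Theorem 5

### 6.1. Summary of argument

We may write $n\mathbf B_n=\sum_it_i\xi_i\xi_i^T$, where the $t_i$ are the population eigenvalues and the $\xi_i$ are independent $N(0,\mathbf I_n)$ vectors. Under $\bar P$, the law of the data matrix is invariant under left rotations, and $\mathbf B_n$ is a maximal invariant. So the conditional law of the data given $\mathbf B_n$ does not depend on the population. It suffices to treat $\mathbf B_n$.

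We change a small fraction of the eigenvalues at a time. Each change multiplies the Laplace transform of $n\mathbf B_n$ by an explicit factor. We nearly cancel this factor with a polynomial weight in those $\xi_i$ whose eigenvalues stay fixed. The inequality $\phi>1$ makes the terms of this polynomial decay geometrically, so the weight is bounded in $L^2$.

The polynomials are sums over cycles, related to those used in [13] for moments and in [4] for spiked likelihood ratios. The step in Section 6.4 is in the spirit of the weighted Cauchy formulas of [5].

### 6.2. A path between the populations

Enlarge $K$ so that it is admissible. Order both spectra increasingly. By (a), the eigenvalues $t_i$ and $\tilde t_i$ are equal or lie in the same interval of $K\cap\mathbb R$. By (b), $\widetilde H_n\to H$.

The function $\nu(t)=p\{H_n(t)-\widetilde H_n(t)\}$ vanishes outside $K$. Integrating (b) from infinity, and using the maximum principle near infinity, gives
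$$\int\frac{\nu(t)}{w-t}\,dt=O(1)\quad\text{on compact subsets of }\mathbb C\setminus K.\tag{6.1}$$

Fix a smooth function $\vartheta$ with compact support in $D$ that equals one near $K$. By monotone convergence and compactness, there are $\eta>0$, $\rho\in(0,1)$ and an integer $N$ such that
$$\Bigl(1-\frac1N\Bigr)c\int\frac{t^2\,dH(t)}{|w-t|^2+\eta^2}>\rho^{-2},\qquad w\in\operatorname{supp}\vartheta.\tag{6.2}$$
Replace $t_i$ by $\tilde t_i$ in $N$ stages, one for each residue class of $i$ modulo $N$. Contiguity is transitive, so we need only consider one stage.

Within the stage, move the eigenvalues one at a time, each linearly in unit time. Use the van der Corput order: write $i=i_0+Nj$ and order the integers $j$ by their reversed binary digits. Every initial segment of this order is a disjoint union of $O(\log n)$ residue classes, with moduli of the form $N2^k$.

Let $s\in[0,\bar s]$ denote time, where $\bar s\le p$, and put $\mathbf W_s=\sum_it_i(s)\xi_i\xi_i^T$. Define
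$$\nu_s(t)=\sum_i\bigl(1\{t_i(0)\le t\}-1\{t_i(s)\le t\}\bigr),\qquad\psi_s(w)=\frac12\int\frac{\nu_s(t)}{w-t}\,dt .$$
Each $\nu_s$ vanishes outside $K$. The indices contributing to $\nu(t)$ form an interval of integers, so a residue class modulo $m$ contributes $\nu(t)/m+O(1)$. By (6.1), on compact subsets of $\mathbb C\setminus K$,
$$\sup_s|\psi_s|\le M\log n,\qquad|\psi_{\bar s}|\le M.\tag{6.3}$$

The eigenvalues that stay fixed during the stage have empirical distribution tending to $H$. Sort them and deal them cyclically into $R=\lfloor\sqrt n\rfloor$ groups $\mathcal G_1,\dots,\mathcal G_R$. The empirical distribution function of each group is within $O(R/n)$ of that of all the fixed eigenvalues. By (6.2), for large $n$ and all $j$,
$$\Sigma_j(w):=\sum_{i\in\mathcal G_j}\frac{t_i^2}{|w-t_i|^2+\eta^2}\ge\frac n{R\rho^2},\qquad w\in\operatorname{supp}\vartheta.\tag{6.4}$$

### 6.3. Bounds for cycle polynomials

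Let $\Theta$ be a positive definite $n\times n$ matrix, and let $\zeta_1,\dots,\zeta_n<0$ be the eigenvalues of $-\Theta^{-1}$. For a function $a(\zeta)$ write $\langle a\rangle=\sum_ja(\zeta_j)$. Then
$$\mathcal L_s:=Ee^{-\operatorname{tr}\Theta\mathbf W_s/2}=\prod_{i,j}\Bigl(1-\frac{t_i(s)}{\zeta_j}\Bigr)^{-1/2},\qquad\dot{\mathcal L}_s=\mathcal L_s\langle\dot\psi_s\rangle,\tag{6.5}$$
where a dot denotes $d/ds$. Say that a random variable $Z$ *represents* a function $\Lambda(\Theta)$ at time $s$ if
$$E(Ze^{-\operatorname{tr}\Theta\mathbf W_s/2})=\mathcal L_s\Lambda\quad\text{for all }\Theta .$$

Put $\mathbf Y_i=\xi_i\xi_i^T-\mathbf I$ and $g_i(\zeta)=t_i(s)/\{\zeta-t_i(s)\}$. After tilting by $e^{-\operatorname{tr}\Theta\mathbf W_s/2}$, the $\xi_i$ remain independent, and $\mathbf Y_i$ has mean $g_i(-\Theta^{-1})$.

Fix positive integers $k_1,\dots,k_r$ with sum $d$. For a list $\mathbf i=(i_1,\dots,i_d)$ of distinct indices, let $Z_{\mathbf i}$ be the following product of $r$ traces. The first is $\operatorname{tr}(\mathbf Y_{i_1}\cdots\mathbf Y_{i_{k_1}})$, the second uses the next $k_2$ indices, and so on. By multilinearity, $Z_{\mathbf i}$ represents the corresponding product $\langle g_{i_1}\cdots g_{i_{k_1}}\rangle\langle\cdots\rangle\cdots$.

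**Lemma 6.** *If $d\le\log^7n$, then for any complex coefficients $b_{\mathbf i}$,*
$$\Bigl\|\sum_{\mathbf i}b_{\mathbf i}Z_{\mathbf i}\Bigr\|_2\le n^{d/2}\Bigl(\sum_{\mathbf i}|b_{\mathbf i}|^2\Bigr)^{1/2}\prod_{l=1}^r(M\sqrt r\,k_l^2).$$

*Proof.* The $\mathbf Y_i$ are independent and centered, with $E(\mathbf Y_i)_{ab}(\mathbf Y_i)_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$. Thus $EZ_{\mathbf i}Z_{\mathbf i'}$ is nonnegative, and it vanishes unless $\mathbf i'$ is a rearrangement of $\mathbf i$. So the squared norm is at most $V\sum|b_{\mathbf i}|^2$, where $V=\sum_{\mathbf i'}EZ_{\mathbf i}Z_{\mathbf i'}$ does not depend on $\mathbf i$.

Let $\mathbf G=(\mathbf N+\mathbf N^T)/\sqrt2$, where $\mathbf N$ is $n\times n$ with i.i.d. standard normal entries. It has the same covariances as $\mathbf Y_i$. By Wick's formula, $V^{1/2}$ is the norm of the projection of $\prod_l\operatorname{tr}\mathbf G^{k_l}$ onto the $d$th Wiener chaos. This projection is unchanged by adding terms of lower degree.

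Let $P_k$ be the monic Chebyshev polynomial of $[-2\sqrt n,2\sqrt n]$, and put $U_k=\operatorname{tr}P_k(\mathbf G)-E\operatorname{tr}P_k(\mathbf G)$. Then
$$V^{1/2}\le\Bigl\|\prod_lU_{k_l}\Bigr\|_2\le\prod_l\|U_{k_l}\|_{2r}.$$
The derivative of the usual Chebyshev polynomial of degree $k$ is bounded at real $x$ by $k^2\exp\{k\sqrt{2(|x|-1)_+}\}$. With $\Xi=(\|\mathbf G\|-2\sqrt n)_+$, it follows that
$$|\nabla_{\mathbf N}U_k|=\{2\operatorname{tr}P_k'(\mathbf G)^2\}^{1/2}\le\sqrt2\,k^2n^{k/2}\exp(kn^{-1/4}\Xi^{1/2}).$$

We use two published inequalities: $P(\Xi>x)\le2e^{-x^2/4}$ [7], and $\|U-EU\|_q\le M\sqrt q\,\||\nabla U|\|_q$ for smooth functions of a standard normal vector and $q\ge2$ [20]. Since $2rk\le n^{1/4}$ for large $n$, they give $\|U_k\|_{2r}\le M\sqrt r\,k^2n^{k/2}$. ∎

To keep the indices distinct, we average over choices of groups. Let $L=\lceil\log^3n\rceil$. Draw an array of groups $\mathcal G(r,l)$, $0\le r\le L$, $1\le l\le L$, uniformly without replacement. Write $\mathbb E$ for the average over this draw. We need three definitions.

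- A *form* at position $(r,l)$ is a function $\sum_{i\in\mathcal G(r,l)}\gamma_ig_i$, where $\gamma$ is a nonrandom vector indexed by all the fixed eigenvalues. Its *size* is $\{(n/R)\max_j\sum_{i\in\mathcal G_j}|\gamma_i|^2\}^{1/2}$.
- A *monomial of row $r$* is a product of $k\ge1$ forms at distinct positions of that row. In row $0$, one factor may instead be $(\zeta-t_*)^{-1}=g_*/t_*$, where $t_*$ is the eigenvalue currently moving. This factor is assigned size $\sqrt n/t_*\le n^{3/2}$.
- The *cost* of a monomial with $k$ factors is $k^2$ times the product of their sizes. For a sum or integral of monomials with nonrandom coefficients, the cost is the sum or integral of their costs, weighted by the moduli of the coefficients.

**Lemma 7.** *If $a_1,\dots,a_k$ are such sums or integrals, belonging to different rows, then $\mathbb E\prod_j\langle a_j\rangle$ is represented by a variable $Z$ with*
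$$\|Z\|_2\le\prod_{j=1}^k\{M\sqrt k\,\operatorname{cost}(a_j)\}.$$

*Proof.* By Minkowski's inequality it suffices to treat monomials. Suppose they contain $d$ forms in all, with vectors $\gamma^{(1)},\dots,\gamma^{(d)}$. Put $(R)_d=R(R-1)\cdots(R-d+1)$. After averaging, the coefficient of $Z_{\mathbf i}$ is $b_{\mathbf i}=\prod_l\gamma^{(l)}_{i_l}/(R)_d$ if the indices lie in distinct groups, and zero otherwise.

Hence $n^d\sum|b_{\mathbf i}|^2$ is at most $R^d/(R)_d$ times the product of the squared sizes. Since $d\le(L+1)^2$, we have $R^d/(R)_d\le2$ for large $n$. Apply Lemma 6. The extra factor $g_*/t_*$, if present, adds an index outside all the groups and contributes $\sqrt n/t_*$. ∎

### 6.4. Approximation of the Cauchy kernel

For $i\in\mathcal G_j$ and $w\in\mathbb C$ put
$$\pi_i(w)=\frac{t_i^2}{(|w-t_i|^2+\eta^2)\Sigma_j(w)}.$$
These weights are smooth in $w$ and sum to one over each group. In row $r$, define the following forms, which are functions of $\zeta$ with parameter $w$:
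$$\Phi_l=\sum_{i\in\mathcal G(r,l)}\pi_i(w)\frac{w-t_i}{\zeta-t_i},\qquad\Psi_l=\sum_{i\in\mathcal G(r,l)}\frac{\pi_i(w)}{\zeta-t_i}.$$
They satisfy $1-\Phi_l=(\zeta-w)\Psi_l$. Telescoping, and then applying $\bar\partial=\partial/\partial\bar w$, gives
$$Q_r(w):=\sum_{l=1}^L\Phi_1\cdots\Phi_{l-1}\Psi_l=\frac{1-\Phi_1\cdots\Phi_L}{\zeta-w},\qquad\bar\partial Q_r=\sum_{l=1}^L(\bar\partial\Psi_l)\prod_{l'\ne l}\Phi_{l'}.\tag{6.6}$$

Let $w\in\operatorname{supp}\vartheta$. We have $\sum_{i\in\mathcal G_j}\pi_i^2|w-t_i|^2/t_i^2\le1/\Sigma_j$, so by (6.4) the size of $\Phi_l$ is at most $\rho$. Also $\pi_i/t_i\le MR/n$ and $|\bar\partial\pi_i|\le M\pi_i$, so $\Psi_l$ and $\bar\partial\Psi_l$ have size at most $M$. Therefore
$$\operatorname{cost}(Q_r(w))\le M,\qquad\operatorname{cost}(\bar\partial Q_r(w))\le ML^3\rho^L.\tag{6.7}$$

Our substitute for $\psi_s(\zeta)$ is
$$q_{r,s}=\frac12\int\nu_s(t)Q_r(t)\,dt .$$
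Apply the Cauchy–Pompeiu formula to $\vartheta Q_r$, and integrate against $\nu_s/2$. With $dA$ denoting area, this gives
$$q_{r,s}=-\frac1\pi\iint\psi_s(w)\{Q_r(w)\,\bar\partial\vartheta(w)+\vartheta(w)\,\bar\partial Q_r(w)\}\,dA(w).$$
The support of $\bar\partial\vartheta$ avoids $K$, and $\iint|\vartheta\psi_s|\,dA\le Mn$. Using this expression for $q_{r,s}$, we conclude from (6.3) and (6.7) that
$$\sup_s\operatorname{cost}(q_{r,s})\le M\log n,\qquad\operatorname{cost}(q_{r,\bar s})\le M.\tag{6.8}$$

For the time derivatives, (6.6) gives
$$\dot q_{0,s}=\frac{\dot t_*}2Q_0(t_*),\qquad\dot\psi_s-\dot q_{0,s}=\frac{\dot t_*}2\,\frac{\Phi_1\cdots\Phi_L|_{w=t_*}}{\zeta-t_*}.$$
Here $|\dot t_*|\le b$, and $t_*\in K$ whenever $\dot t_*\ne0$. So
$$\operatorname{cost}(\dot q_{0,s})\le M,\qquad\operatorname{cost}(\dot\psi_s-\dot q_{0,s})\le Mn^2\rho^L.\tag{6.9}$$

### 6.5. Completion of the proof

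Put
$$\Pi_k=\frac{(-1)^k}{k!}\prod_{r=1}^k\langle q_{r,s}\rangle,\qquad\Lambda_s=\mathbb E\sum_{k=0}^L\Pi_k .$$
Then $\Lambda_0=1$. By Lemma 7 and (6.8), $\Lambda_{\bar s}$ is represented at time $\bar s$ by a variable $Z$ with
$$\|Z\|_2\le\sum_{k\ge0}\frac{(M\sqrt k)^k}{k!}=O(1).$$

The rows are exchangeable, so $\mathbb E\dot\Pi_k=-\mathbb E\langle\dot q_{0,s}\rangle\Pi_{k-1}$. Together with (6.5), this gives
$$\frac d{ds}(\mathcal L_s\Lambda_s)=\mathcal L_s\,\mathbb E\Bigl[\langle\dot\psi_s-\dot q_{0,s}\rangle\sum_{k=0}^L\Pi_k+\langle\dot q_{0,s}\rangle\Pi_L\Bigr].\tag{6.10}$$
By Lemma 7, (6.8) and (6.9), the average on the right is represented at time $s$ by a variable $Z_s'$ with
$$\|Z_s'\|_2\le Mn^2\rho^L\sum_{k=0}^L\frac{(M\log n)^k}{\sqrt{k!}}+\frac{(M\log n)^L}{\sqrt{L!}}.$$
The sum over $k$ is at most $e^{M\log^2n}$, while $L\ge\log^3n$. Hence $\sup_s\|Z_s'\|_2=O(n^{-2})$.

Integrate (6.10) over $[0,\bar s]$. Finite complex measures on the cone of nonnegative definite matrices are determined by their Laplace transforms. So for every Borel set $\mathcal A$,
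$$P(\mathbf W_0\in\mathcal A)=E\bigl(Z\,1\{\mathbf W_{\bar s}\in\mathcal A\}\bigr)-\int_0^{\bar s}E\bigl(Z_s'\,1\{\mathbf W_s\in\mathcal A\}\bigr)\,ds .$$
The Cauchy–Schwarz inequality now gives
$$P(\mathbf W_0\in\mathcal A)\le M\,P(\mathbf W_{\bar s}\in\mathcal A)^{1/2}+M/n .$$
Applying this to the $N$ stages proves contiguity in one direction. The hypotheses are symmetric in the two populations, so the other direction holds too. ∎

## References

[1] Ameli, S., van der Heide, C., Hodgkinson, L. and Mahoney, M. W. (2025). Spectral estimation with free decompression. arXiv:2506.11994.

[2] Ameli, S., van der Heide, C., Hodgkinson, L. and Mahoney, M. W. (2026). Spectral estimation with deformed decompression. arXiv:2611.26945.

[3] Bai, Z. D., Chen, J. and Yao, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.* **52** 423–437.

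[4] Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

[5] Berndtsson, B. and Andersson, M. (1982). Henkin–Ramirez formulas with weight factors. *Ann. Inst. Fourier* **32** 91–110.

[6] Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

[8] Deitmar, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

[9] Dobriban, E. (2017). Sharp detection in PCA under correlations: All eigenvalues matter. *Ann. Statist.* **45** 1810–1833.

[10] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

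[11] El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* **36** 2757–2790.

[12] Jing, B.-Y., Pan, G., Shao, Q.-M. and Zhou, W. (2010). Nonparametric estimate of spectral density functions of sample covariance matrices: A first step. *Ann. Statist.* **38** 3724–3750.

[13] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

[14] Ledoit, O. and Wolf, M. (2015). Spectrum estimation: A unified framework for covariance matrix estimation and PCA in large dimensions. *J. Multivariate Anal.* **139** 360–384.

[15] Ledoit, O. and Wolf, M. (2020). Analytical nonlinear shrinkage of large-dimensional covariance matrices. *Ann. Statist.* **48** 3043–3065.

[16] Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

[17] Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

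[18] Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41** 1204–1231.

[19] Pan, G., Shao, Q.-M. and Zhou, W. (2010). Central limit theorem of nonparametric estimate of spectral density functions of sample covariance matrices. arXiv:1008.3954.

[20] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

[21] Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge Univ. Press, Cambridge.

[22] Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55** 331–339.

[23] Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.

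[24] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

[25] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60** 901–915.

[26] Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12** 183–216.
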